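# How smooth can an adequate weighted smoothing spline be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given data on a regular grid in one or two dimensions, call a function adequate if the normalized sums of its residuals over all intervals, respectively all squares, are bounded by a threshold ρ. Weighted smoothing splines were introduced as a substitute for the smoothest adequate function. We ask what this substitution costs when the weights are chosen as well as possible. If the threshold may be multiplied by a factor κ exceeding an absolute constant, it costs almost nothing. For every data set the roughness exceeds the minimum at threshold ρ by a factor of at most 1 + O(κ⁻³) on the line and 1 + O(κ⁻¹) in the plane, in the sense of an infimum over the weights. If a prescribed threshold must be met exactly, there are one-dimensional data sets of size n for which every choice of weights loses a factor of order at least n⁴. For a fixed non-affine signal of finite roughness in Gaussian noise, with the usual thresholds, the factor tends to one without any relaxation. The first result rests on a fixed point theorem and does not give an efficient algorithm.

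*Keywords:* Approximation; Multiresolution; Residuals; Smoothing Splines; Thin Plate Splines

## 1 Contents

Section 2 reviews earlier work and states the question. Section 3 gives a way of producing weighted splines, followed by two examples which limit what can be expected of them. The main theorem, for curves and for images, is proved in Section 4. Section 5 treats data generated by a fixed signal and Gaussian noise.

## 2 Smoothness subject to approximation

### 2.1 Previous work

The multiresolution conditions on the residuals are due to Davies and Kovac (2001). Minimizing a measure of roughness under such conditions has been studied by Majidi (2003), Davies, Kovac and Meise (2009) and Grasmair, Li and Munk (2018). Davies and Meise (2005) found the resulting quadratic programme numerically unstable. They replaced it by a smoothing spline with one weight per observation, and raised the weights wherever a condition failed. Hotz et al. (2012) adapted this idea to other image filters. Splines in which the penalty varies instead of the weights are treated by Pintore, Speckman and Holmes (2006) and Wang, Du and Shen (2013).

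In Section 7.1 of the published version, Davies and Meise (2008) note that they have no proof that their spline is within a constant factor of the minimal roughness. Such a bound could fail for two reasons: the procedure might miss the good weights, or there might be none. We study the second possibility, which does not seem to have been considered.

For bounds on individual residuals the matter is classical. The weights are then Lagrange multipliers, as in the algorithm of Lawson (1961); see also Kimeldorf and Wahba (1971) on splines under inequality constraints. This argument does not extend to bounds on sums of residuals. A weighted spline can only be pulled towards each observation, whereas the multiplier of an interval pushes in the same direction at all of its points.

### 2.2 Approximation and regularization

Let $d\in\{1,2\}$ and $n\ge2$. The data $y_i$ are observed at $t_i=i/n$, $i\in\{0,\dots,n-1\}^d$. A *block* is an interval ($d=1$) or a square ($d=2$) of design points, and $|I|$ is the number of points in the block $I$. For $g\in H^2((0,1)^d)$ put

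$$R(g)=\int_{[0,1]^d}\sum_{|\alpha|=2}(\partial^\alpha g)^2 ,$$

and for $\rho>0$ define the set of adequate functions

$$\mathcal A(\rho)=\Big\{g:\ \Big|\sum_{i\in I}(y_i-g(t_i))\Big|\le\rho\sqrt{|I|}\ \text{ for every block } I\Big\}.$$

Given weights $0<\lambda_i<\infty$, the weighted smoothing spline $f_\lambda$ is the minimizer of

$$\sum_i\lambda_i(y_i-f(t_i))^2+R(f).\tag{1}$$

These are the definitions of Davies and Meise (2005). Counting the mixed derivative twice would change nothing below. We compare

$$R^*(\rho)=\min\{R(g):g\in\mathcal A(\rho)\},\qquad R^w(\rho)=\inf\{R(f_\lambda):f_\lambda\in\mathcal A(\rho)\}.$$

Large weights nearly interpolate the data, so $R^*(\rho)\le R^w(\rho)<\infty$. No rule for choosing the weights can do better than $R^w$.

### 2.3 The cost of using weights

The main result is Theorem 4.1. There are absolute constants $\kappa_0$ and $C$ such that, for all data on the grid, all $\rho>0$ and all $\kappa\ge\kappa_0$,

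$$R^w(\kappa\rho)\le\big(1+C\kappa^{1-4/d}\big)R^*(\rho).$$

No model for the data is involved, and the constants do not depend on $n$.

Two examples with $d=1$ show what the result depends on. With equal weights a factor of order $n$ can be lost, however large the fixed value of $\kappa$ (Proposition 3.2). With arbitrary weights but $\kappa=1$, a factor of order $n^4$ can be lost (Theorem 3.3). So for a prescribed threshold and arbitrary data, no rule for the weights achieves a constant factor. Such data are atypical: for a fixed non-affine signal in $H^2$ and Gaussian noise, $R^w/R^*\to1$ at the usual thresholds (Theorem 5.1).

## 3 Weighted splines

### 3.1 Splines between a function and the data

In Sections 3 and 4 we stretch the domain to $\Omega=[0,n]^d$, so that the design points are the integer points $i$. This multiplies $R$ by $n^{d-4}$ and changes neither the class of weighted splines nor any ratio of roughnesses. We write $\langle u,v\rangle$ for the bilinear form of $R$, and $\|D^2u\|_U^2$ for the part of $R(u)$ coming from the set $U$. The letters $c$ and $C$ denote positive absolute constants.

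The function $f_\lambda$ is characterized by

$$\langle f_\lambda,\psi\rangle=\sum_i\lambda_i\,(y_i-f_\lambda(i))\,\psi(i)\qquad\text{for all }\psi\in H^2.\tag{2}$$

For $d=1$ it is a cubic spline with $f_\lambda^{(4)}=\sum_i\lambda_i(y_i-f_\lambda(i))\delta_i$.

Let $G\in H^2$ and $\gamma>0$. We denote by $F_\gamma(G)$ the minimizer of

$$R(f)+\gamma\sum_i(y_i-f(i))^2\quad\text{subject to } f(i)\text{ lying between }G(i)\text{ and }y_i\text{ for all }i.\tag{3}$$

In terms of the values $f(i)$ this is a strictly convex quadratic problem on a box. Hence $F_\gamma(G)$ is unique and depends continuously on the values $G(i)$. As $G$ itself is feasible,

$$R(F_\gamma(G))\le R(G)+\gamma\sum_i(y_i-G(i))^2.\tag{4}$$

**Lemma 3.1** *$F_\gamma(G)$ is a limit in $H^2$ of weighted smoothing splines.*

**Proof.** Let $\pi_i$ be the projection onto the interval with end points $G(i)$ and $y_i$. Replace the constraints in (3) by the penalty $\mu\sum_i(\pi_i(f(i))-f(i))^2$. The minimizer $f$ of the penalized problem satisfies

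$$\langle f,\psi\rangle=\sum_i\big[\gamma(y_i-f(i))+\mu(\pi_i(f(i))-f(i))\big]\psi(i).$$

For every $x$ the number $\pi_i(x)-x$ lies between $0$ and $y_i-x$. So this is (2) with weights in $[\gamma,\gamma+\mu]$. All these minimizers lie in the finite-dimensional space of splines, and they converge to $F_\gamma(G)$ as $\mu\to\infty$. □

It is tempting to take for $G$ the smoothest adequate function. Then no residual grows in absolute value and the roughness does not increase, apart from the $\gamma$ term. However, the negative residuals may shrink while the positive ones do not, and this destroys the cancellation in long sums. Restoring that cancellation is the task of Section 4.

### 3.2 An example with equal weights

**Proposition 3.2** *Let $d=1$, $\kappa\ge1$ and let $n$ be sufficiently large. There are data with $R^*(1)\le C\kappa^2$ such that every spline with equal weights in $\mathcal A(\kappa)$ has $R\ge cn$.*

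**Proof.** Put $y_i=(-1)^i+20\kappa\,1\{i=i_0\}$ with $i_0=\lfloor n/2\rfloor$. A bump of height $20\kappa$ at $i_0$ which vanishes at the other design points lies in $\mathcal A(1)$. This gives the bound on $R^*(1)$.

Let $f\in\mathcal A(\kappa)$ be the spline with common weight $\lambda$. Its residuals satisfy $|r_i|\le\kappa$, so the fourth central difference of $f$ at $i_0$ is at least $120\kappa-16-16\kappa\ge88\kappa$. This difference is a weighted average of the numbers $\lambda r_i$, and hence $\lambda\ge1$.

The function $f''$ is piecewise linear with second differences $\lambda r_i$. Therefore

$$|r_i|+|\Delta^2f(i)|\le C\|D^2f\|_{[i-1,i+1]}.$$

Away from $i_0$ and the ends we have $|\Delta^2y_i|=4$, and so $\|D^2f\|_{[i-2,i+2]}\ge c$. It remains to square and sum over $i$. □

### 3.3 An example with exact bounds

**Theorem 3.3** *Let $d=1$. For every sufficiently large $n$ there are data such that*

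$$R^w(1)\ge c\,n^4R^*(1)>0 .$$

*The same holds if adequacy is defined by any family of intervals which contains the single points and the whole design.*

**Proof.** Number the points $1,\dots,n$. Put $m=\lfloor n/7\rfloor$, $k=n-6m$, $\eta=n^{-2}$ and $\varepsilon=n^{-4}$. The data consist of two outer parts and a middle part:

$$\underbrace{\xi,1,-1,\ \dots,\ \xi,1,-1}_{m\text{ triples}},\quad\underbrace{-\eta,\dots,-\eta}_{k\text{ terms}},\quad\underbrace{-1,1,\xi,\ \dots,\ -1,1,\xi}_{m\text{ triples}} .$$

Here $\xi$ is determined by $\sum_iy_i=\sqrt n+\varepsilon$, so that $\xi\sqrt n\to7/2$.

*A smooth adequate function.* Let $g\ge0$ be a smooth bump which vanishes outside the middle part and has $\sum_ig(i)=\varepsilon$ and $R(g)\le C\varepsilon^2n^{-5}$. Its residuals in the middle part are negative with sum $o(1)$. The sum of all its residuals is $\sqrt n$. The conditions for single points hold.

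Suppose that $|I|\ge2$ and that $I$ meets at most one outer part. The entries $\pm1$ contribute $-1$, $0$ or $1$ to the sum over $I$, so this sum is at least $-1-o(1)$. It is at most

$$1+\xi\min(|I|/3+1,\ m)\le1+\xi+\xi\sqrt{m|I|/3}\le1+\xi+0.77\sqrt{|I|}.$$

For $|I|\ge25$ the last expression is at most $\sqrt{|I|}$. For $2\le|I|<25$ the first expression is $1+o(1)<\sqrt2$.

Suppose next that $I$ meets both outer parts. Its sum is at least $-2-o(1)$, and $|I|\ge m$. Moreover $I$ arises by deleting a total of $x$ points from the two ends, and the deleted residuals have sum at least $\xi x/3\ge x/\sqrt n$. So the sum over $I$ is at most $\sqrt n-x/\sqrt n\le\sqrt{n-x}$.

Thus $g$ is adequate for all intervals, and $R^*(1)\le C\varepsilon^2n^{-5}$.

*Properties of every adequate function.* Let $f$ satisfy the conditions for the single points and for the whole design. Then $f(i)\ge0$ where $y_i=1$, $f(i)\le0$ where $y_i=-1$, and

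$$\sum_if(i)\ge\varepsilon.\tag{5}$$

In particular $f$ has a zero in every triple. An affine function with these zeros vanishes and violates (5), so $R^*(1)>0$.

Each outer point $i$ is within a bounded distance of two distinct zeros. By Rolle's theorem $|f(i)|$ is at most $C$ times the $L^2$ norm of $f''$ over a bounded neighbourhood of $i$. Summing over $i$, and applying the same argument to all of $\Omega$, we obtain

$$\sum_{i\text{ outer}}|f(i)|\le C\sqrt{nR(f)},\qquad \sup|f|\le n^{3/2}\sqrt{R(f)}.\tag{6}$$

*Weighted splines.* Now let $f$ also be a weighted spline. We claim that $R(f)\ge c\varepsilon^2/n$, and we may suppose that $R(f)\le\varepsilon^2/n$. Then $\sup|f|<\eta$ by (6).

Put $\alpha=3m$ and $\beta=3m+k+1$. The data equal $-1$ at $\alpha$ and $\beta$, and they equal $1$ at $\alpha-1$ and $\beta+1$. All residuals from $\alpha$ to $\beta$ are negative, so $f^{(4)}$ is a non-positive measure on $(\alpha-1,\beta+1)$.

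Take a middle point $i$. The fourth divided difference of $f$ at $\alpha-1,\alpha,i,\beta,\beta+1$ is the integral of $f^{(4)}$ against a non-negative B-spline which vanishes at $\alpha-1$ and $\beta+1$ (de Boor (1978)). It is therefore non-positive. Its five coefficients have the signs $+,-,+,-,+$, and

$$f(\alpha-1)\ge0,\quad f(\alpha)\le0,\quad f(\beta)\le0,\quad f(\beta+1)\ge0 .$$

It follows that $f(i)\le0$. Now (5) and (6) give $\varepsilon\le C\sqrt{nR(f)}$, which proves the claim and the theorem. □

The smoothest adequate function can spread a small correction over the middle part. A weighted spline of small roughness cannot be raised there at all. It must make the correction in the outer parts, at the scale of single observations.

## 4 Curves and images with relaxed bounds

**Theorem 4.1** *There are absolute constants $\kappa_0$ and $C$ with the following property. For $d\in\{1,2\}$, $n\ge2$, any data on the grid, any $\rho>0$ and any $\kappa\ge\kappa_0$,*

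$$R^w(\kappa\rho)\le\big(1+C\kappa^{1-4/d}\big)R^*(\rho).$$

The proof occupies Sections 4.1 to 4.4. We divide $\Omega$ into cells adapted to the smoothest adequate function $g$, and shift $g$ up or down by a small amount on each cell. We then apply $F_\gamma$. The shifts are chosen so that the residual sums of neighbouring cells cancel.

Let $g\in\mathcal A(\rho)$ have $R(g)=R^*(\rho)$. Then

$$\langle g,\psi\rangle=0\quad\text{whenever $\psi$ vanishes at all design points.}\tag{7}$$

If $J$ is a rectangle of design points with at most $\ell$ points along each side, then

$$\Big|\sum_{i\in J}(y_i-g(i))\Big|\le2\rho\,\ell^{d/2}.\tag{8}$$

For $d=1$ this is immediate. For $d=2$ the Euclidean algorithm tiles an $a\times b$ rectangle by squares whose sides sum to at most $a+b$.

We use three parameters, chosen in this order: a small absolute constant $\delta\in(0,1)$, a large absolute constant $M\ge32$, and a number $A$ which may take any sufficiently large value. Put

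$$s_0=32/\delta,\qquad H=MA^{d/4}.$$

Since $H/A\to0$, we may assume that $A\ge4/\delta^2$ and that $H/A$ is smaller than any required function of $\delta$. Until the end of Section 4.2 the constants $C$ do not depend on $\delta$, $M$ or $A$.

If $n<s_0$, the residuals of $F_\gamma(g)$ are bounded by $\rho$, so $F_\gamma(g)\in\mathcal A(s_0\rho)$. The theorem then follows from (4) and Lemma 3.1 on letting $\gamma\to0$. From now on $n\ge s_0$.

### 4.1 The cells

We use a Calderón–Zygmund stopping rule of the kind familiar from Sobolev extension theory (Fefferman, Israel and Luli (2014)). For a cube $Q$ of side $s_Q$, let $3Q$ be the concentric cube of side $3s_Q$, intersected with $\Omega$. Starting from $\Omega$, divide a cube $Q$ into $2^d$ equal cubes whenever

$$s_Q\ge2s_0\quad\text{and}\quad\|D^2g\|_{3Q}>A\rho\,s_Q^{-2}.\tag{9}$$

The cubes which remain undivided are the *cells*. They all have $s_Q\ge s_0$. We write $Q\sim Q'$ if the closed cells meet, which includes the case $Q=Q'$. Design points are allocated to cubes by taking the cubes half-open. Distances are measured in the maximum norm.

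**Lemma 4.2**

*(a) If $Q\sim Q'$ then $s_{Q'}\ge s_Q/2$. Every cell at distance less than $s_Q/2$ from $Q$ meets $Q$.*

*(b) If there is more than one cell, then $\sum_Q\rho^2s_Q^{-4}\le CR(g)/A^2$.*

**Proof.** (a) Suppose that $s_{Q'}\le s_Q/4$. The parent $P$ of $Q'$ satisfies (9), and $3P\subset3Q$. Then $Q$ satisfies (9) as well, a contradiction. It follows that each dyadic cube of side $s_Q/2$ adjacent to $Q$ lies within a single cell, and this gives the second assertion.

(b) Go through the divided cubes in order of increasing size. Select $P$ if $3P$ is disjoint from $3P'$ for every $P'$ already selected. By (9) and disjointness,

$$\sum_{P'\text{ selected}}A^2\rho^2s_{P'}^{-4}\le R(g).$$

For every divided cube $P$ there is a selected $P'$ with $s_{P'}\le s_P$ and $3P\cap3P'\ne\emptyset$. A given $P'$ serves at most $C$ cubes of each size. Summing a geometric series shows that $\sum s_P^{-4}$ over all divided cubes is at most $C$ times the sum over the selected ones. Finally, every cell is one of the $2^d$ children of a divided cube. □

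For each cell choose a smooth function $0\le\chi_Q\le1$ which equals one on $Q$, vanishes at distance $s_Q/4$ or more from $Q$, and satisfies $|\partial^\alpha\chi_Q|\le Cs_Q^{-|\alpha|}$ for $|\alpha|\le2$. Put $a_Q=\rho s_Q^{-d/2}$. For $\theta=(\theta_Q)$ with all $\theta_Q\in[-1,1]$ define the shift

$$\varphi=H\,\frac{\sum_Q\theta_Q\,a_Q\,\chi_Q}{\sum_Q\chi_Q}.$$

By Lemma 4.2(a), on the cell $Q$ we have

$$|\varphi|\le2Ha_Q,\qquad|\partial^\alpha\varphi|\le CHa_Qs_Q^{-|\alpha|}\quad(|\alpha|\le2),\tag{10}$$

and $\varphi\ge Ha_Q/2$ on $Q$ if $\theta_{Q'}=1$ for all $Q'\sim Q$. Lemma 4.2(b) gives

$$R(\varphi)\le C(H/A)^2R(g).\tag{11}$$

This also holds when there is only one cell, because $\varphi$ is then constant.

Put $G=g+\varphi$. Fix $\gamma>0$ so small that $\gamma\sum_i(y_i-G(i))^2\le\rho^2n^{-4}$ for all $\theta$, and write

$$f=F_\gamma(G),\qquad v=f-g,\qquad e_Q=\sum_{i\in Q}(y_i-f(i)).$$

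These depend continuously on $\theta$. By the constraints in (3),

$$v(i)\ \text{ lies between }\ \varphi(i)\ \text{ and }\ y_i-g(i).\tag{12}$$

### 4.2 Local estimates

**Lemma 4.3** *For suitable $\delta$ and $M$ and all sufficiently large $A$, the following hold for every $\theta$ and every cell $Q$.*

*(a) $\|D^2v\|_Q\le CA\rho s_Q^{-2}$.*

*(b) $|v(i)|\le CHa_Q$ at the design points of $Q$.*

*(c) If $\theta_{Q'}=1$ for all $Q'\sim Q$, then $e_Q\le0$. If $\theta_{Q'}=-1$ for all $Q'\sim Q$, then $e_Q\ge0$.*

**Proof.** Write $s=s_Q$, $a=a_Q$ and $X_Q=s^2\|D^2v\|_Q/\rho$. Divide $Q$ dyadically into *windows* of side $w$, where

$$w_*\le w<2w_*,\qquad w_*=\max\big(16,\ s/\sqrt A\big).$$

Then $w/s\le\delta$. Divide each window $W$ further into $8^d$ equal *pieces*, and put

$$\beta=C_0\big(\rho w^{-d/2}+w^{2-d/2}\|D^2v\|_W\big).$$

If the absolute constant $C_0$ is large enough, two things are true. By the Sobolev and Poincaré inequalities there is an affine function $p$ with $|v-p|\le\beta$ on $W$. By (8), the mean of $y-g$ over the design points of $W$, or of any piece, is at most $\beta$ in absolute value. Also

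$$\beta\le Ca\big(A^{d/4}+(w/s)^{2-d/2}X_Q\big).\tag{13}$$

By (12), every piece contains a design point where $v\ge\min(\varphi,-\beta)$ and one where $v\le\max(\varphi,\beta)$. By continuity it contains a point where $|v|\le2Ha+\beta$. An affine function which is bounded by some number at one point of every piece is bounded by $4/3$ times that number on $W$. Hence

$$\sup_W|v|\le C(Ha+\beta),\qquad\text{and so}\qquad\sup_Q|v|\le Ca(H+\delta X_Q).\tag{14}$$

(a) We use a Caccioppoli argument at a cell $Q$ where $X_Q$ takes its maximum value $X$. Put $b=\rho s^{-2}$ and $\chi=\chi_Q$, and let $U$ be the union of the cells meeting $Q$. Then $\|D^2v\|_U\le CbX$, and (14) gives

$$s^{-2}\|v\|_{L^2(U)}\le Cb(H+\delta X).$$

On each cell of $U$ we apply the interpolation inequality

$$s^{-1}\|\nabla v\|_{L^2}\le C\big(\delta^{1/2}\|D^2v\|+\delta^{-1/2}s^{-2}\|v\|_{L^2}\big).$$

As $H\le\delta^{1/2}A$, this yields

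$$s^{-1}\|\nabla v\|_{L^2(U)}+s^{-2}\|v\|_{L^2(U)}\le Cb(\delta^{1/2}X+A).$$

By the product rule,

$$\langle v,\chi v\rangle\ge b^2X^2-Cb^2X(\delta^{1/2}X+A),\qquad\|D^2(\chi v)\|_\Omega\le Cb(X+A).\tag{15}$$

We next show that

$$\langle v,\chi v\rangle\le Cb^2A(X+A).\tag{16}$$

Suppose first that $s\ge2s_0$. Since $Q$ was not divided, $\|D^2g\|_{3Q}\le Ab$. Let $\psi=\chi(f-G)=\chi v-\chi\varphi$. The function $f-\psi$ is pointwise a convex combination of $f$ and $G$, so it is feasible in (3). The optimality of $f$ gives

$$\langle f,\psi\rangle\le\gamma\sum_i(y_i-f(i))\psi(i)\le\gamma\sum_i(y_i-G(i))^2\le b^2 .$$

By (10) we have $\|D^2(\chi\varphi)\|_\Omega\le CHb\le CAb$. Now (16) follows from (15) and the identity

$$\langle v,\chi v\rangle=\langle f,\psi\rangle-\langle g,\psi\rangle+\langle v,\chi\varphi\rangle .$$

Suppose now that $s<2s_0$, in which case we have no bound on $g$. Let $\omega$ be a fixed smooth bump with $\omega(0)=1$, supported within distance $1/2$ of the origin. Put

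$$z=\sum_i\chi(i)v(i)\,\omega(\cdot-i).$$

This function vanishes in $\Omega$ outside $U$. By (10) and (12) we have $|v(i)|\le CH\rho$, so

$$\|D^2z\|_\Omega\le Cs_0^{d/2}H\rho\le Cs_0^3Hb\le Ab .$$

The function $\chi v-z$ vanishes at every design point. It is therefore orthogonal to $g$ by (7), and to $f$ by optimality. Hence $\langle v,\chi v\rangle=\langle v,z\rangle\le Cb^2XA$, and (16) holds again.

Together (15) and (16) give $X^2\le C(\delta^{1/2}X^2+AX+A^2)$. We fix $\delta$ so that $C\delta^{1/2}\le1/2$, and obtain $X\le CA$.

(b) and (c), *small cells.* Let $s\le16\sqrt A$. Then $Ha/2\ge M\rho/32\ge\rho$. Since $|y_i-g(i)|\le\rho$, part (b) follows from (10) and (12). If all neighbouring $\theta_{Q'}$ equal one, then $G(i)\ge y_i$ throughout $Q$. Hence $f(i)\ge y_i$ throughout $Q$, and $e_Q\le0$.

(b) and (c), *large cells.* Let $s>16\sqrt A$. Then $w/s<2/\sqrt A$, and (13) together with (a) gives

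$$\beta\le CaA^{d/4}\tag{17}$$

for every window. Part (b) follows from the first inequality in (14).

For (c) we have $\varphi\ge h:=Ha/2$ on $Q$. We show that the residual sum over each window $W$ is non-positive. If $y_i\le G(i)$ throughout $W$, then every residual in $W$ is non-positive.

Otherwise $f(i)\ge G(i)$ at some design point of $W$, and $p\ge h-\beta$ at that point. In addition, every piece contains a point where $v\ge-\beta$ and thus $p\ge-2\beta$. Map $W$ onto $[-1,1]^d$, write $p(x)=p_0+p'\cdot x$, and let $q$ be the $\ell^1$ norm of $p'$. Using the corner piece on which $p$ is lowest, we get

$$p_0+q\ge h-\beta,\qquad p_0-\tfrac34q\ge-2\beta .$$

In these coordinates the centroid of the design points of $W$ is within $1/w\le1/16$ of the origin. So the mean of $p$ over these points is at least

$$p_0-\tfrac1{16}q=\tfrac{11}{28}(p_0+q)+\tfrac{17}{28}\big(p_0-\tfrac34q\big)\ge\tfrac13h-2\beta .$$

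The mean of $y-f=(y-g)-v$ over $W$ is therefore at most $4\beta-h/3$. Since $h=MaA^{d/4}/2$, this is non-positive by (17) once $M$ is a large enough absolute constant.

The second assertion of (c) follows by changing all signs. □

### 4.3 Choice of the shifts

Part (c) controls the sign of $e_Q$ only when all neighbouring shifts are extreme, so it does not let us solve the equations $e_Q=0$. Instead we distribute each $e_Q$ among the neighbours of $Q$, and arrange that every cell receives a total of zero.

**Lemma 4.4** *There exist $\theta$ and numbers $e_{QQ'}$, defined for $Q\sim Q'$, such that*

$$|e_{QQ'}|\le|e_Q|,\qquad\sum_{Q':\,Q'\sim Q}e_{QQ'}=e_Q,\qquad\sum_{Q:\,Q\sim Q'}e_{QQ'}=0 .$$

**Proof.** Let $e_Q^+$ and $e_Q^-$ be the positive and negative parts of $e_Q$. For any $\theta$ define

$$e_{QQ'}=e_Q^+\,\frac{1-\theta_{Q'}}{\sum_{P\sim Q}(1-\theta_P)}\;-\;e_Q^-\,\frac{1+\theta_{Q'}}{\sum_{P\sim Q}(1+\theta_P)},$$

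where a term with zero denominator is read as zero. By Lemma 4.3(c), $e_Q^+$ vanishes wherever the first denominator does, and $e_Q^-$ vanishes wherever the second does. The fractions lie in $[0,1]$. Hence $e_{QQ'}$ is continuous in $\theta$, and the first two properties hold for every $\theta$.

Put $\Phi_{Q'}(\theta)=\sum_{Q\sim Q'}e_{QQ'}$. If $\theta_{Q'}=1$, all the positive terms vanish and $\Phi_{Q'}\le0$. If $\theta_{Q'}=-1$, then $\Phi_{Q'}\ge0$.

The Poincaré–Miranda theorem (Miranda (1940)) states that a continuous map $\Phi:[-1,1]^k\to\mathbb R^k$ has a zero if, for each $j$, its $j$th coordinate is non-positive on the face $\theta_j=1$ and non-negative on the face $\theta_j=-1$. At such a zero the third property holds. □

### 4.4 Sums over intervals and squares

Fix $\theta$ as in Lemma 4.4. Let $J$ be a rectangle of design points within a cell $Q$, with at most $\ell\le2s_Q$ points along each side. By (8) and Lemma 4.3(b),

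$$\Big|\sum_{i\in J}(y_i-f(i))\Big|\le2\rho\ell^{d/2}+CHa_Q\ell^d\le CH\rho\,\ell^{d/2}.\tag{18}$$

In particular $|e_Q|\le CH\rho s_Q^{d/2}$.

Let $I$ be a block with $|I|=S^d$. Let $B$ be the closed cube of side $S$ formed by the unit cubes centred at the points of $I$. Call a cell *inner* if it lies in the interior of $B$, and *cut* if it meets the boundary of $B$. All other cells are disjoint from $B$, and so meet no inner cell.

By (18), a cut cell contributes at most $CH\rho\min(s_Q,S)^{d/2}$ in absolute value to the residual sum over $I$. The inner cells contribute

$$\sum_{Q\text{ inner}}e_Q=\sum_{Q'}\ \sum_{Q\text{ inner},\ Q\sim Q'}e_{QQ'} .$$

By Lemma 4.4, the term belonging to $Q'$ vanishes if all the cells meeting $Q'$ are inner. It also vanishes if none of them is. In the remaining case $Q'$ meets a cut cell $P$. The inner cells $Q\sim Q'$ then have $s_Q\le\min(4s_P,S)$, and each $P$ arises in this way for at most $C$ pairs $(Q,Q')$. Consequently

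$$\Big|\sum_{i\in I}(y_i-f(i))\Big|\le CH\rho\sum_{P\text{ cut}}\min(s_P,S)^{d/2}.\tag{19}$$

For $d=1$ there are at most four cut cells, and the last sum is at most $4\sqrt S$.

For $d=2$ consider one edge of $B$. It meets a bounded number of cells of side greater than $S$. Every smaller cell meeting it intersects the line through the edge in a segment of length $s_P$. These segments lie within a segment of length $3S$, and they cover almost every point at most twice. So the last sum in (19) is at most $CS$.

In both cases $f\in\mathcal A(C_1H\rho)$ for an absolute constant $C_1$. By (4) and (11),

$$R(f)\le(1+CH/A)^2R(g)+\gamma\sum_i(y_i-G(i))^2 .$$

By Lemma 3.1 there are weighted splines in $\mathcal A(2C_1H\rho)$ whose roughness is arbitrarily close to $R(f)$. Letting $\gamma\to0$ we obtain

$$R^w(2C_1H\rho)\le(1+CH/A)^2R^*(\rho).$$

Given a sufficiently large $\kappa$, choose $A$ so that $2C_1H=\kappa$. Then $H/A=M^{4/d}H^{1-4/d}\le C\kappa^{1-4/d}$, which completes the proof of Theorem 4.1. □

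### 4.5 Remarks

Theorem 4.1 holds for every $\rho$, so the threshold may be computed from the data.

For $d=1$ it also holds, with other constants, for any family of intervals containing the dyadic ones. Every interval is a disjoint union of dyadic intervals, at most two of each length. Adequacy for such a family at threshold $\rho$ therefore implies membership of $\mathcal A(7\rho)$.

The theorem concerns the best weights. It says nothing about those produced by the procedure of Davies and Meise, and we do not know whether weights as good can be found in polynomial time. We also leave open irregular designs, and whether the loss is bounded for $1<\kappa<\kappa_0$.

## 5 Asymptotics

We return to the domain $[0,1]^d$ and suppose that

$$y_i=f_0(t_i)+\sigma Z_i,$$

where $\sigma>0$ and the $Z_i$ are independent standard Gaussian variables. Put $N=n^d$. We use the fact that

$$\max_{I\text{ block}}\frac{|\sum_{i\in I}Z_i|}{\sqrt{2|I|\log N}}\to1\quad\text{in probability},\tag{20}$$

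proved by Shao (1995) for intervals and by Kabluchko and Munk (2009) for squares.

**Theorem 5.1** *Let $d\in\{1,2\}$ and let $f_0\in H^2((0,1)^d)$ be fixed. Let the thresholds $\rho_n$, which may depend on the data, satisfy $\rho_n/\sqrt{\log N}\to\sigma\sqrt\tau$ in probability for some $\tau>2$. Then $R^*(\rho_n)$ and $R^w(\rho_n)$ both converge in probability to $R(f_0)$. If $f_0$ is not affine, their ratio tends to one.*

**Proof.** By (20), $f_0\in\mathcal A(\rho_n-1)$ with probability tending to one. Put $f=F_\gamma(f_0)$, with $\gamma$ so small that $R(f)\le R(f_0)+1/n$, and let $v=f-f_0$.

In the stretched coordinates, divide $\Omega$ into equal windows of side $w$ of order $(\log n)^2$, and divide each window into $8^d$ pieces. With probability at least $1-2N\,2^{-c(\log n)^2}$, every piece contains noise values of both signs. Since $v(i)$ lies between $0$ and $\sigma Z_i$, the function $v$ then has a zero in every piece. The argument for (14) gives $\sup_W|v|\le Cw^{2-d/2}\|D^2v\|_W$. Summing over the windows and undoing the stretching,

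$$\sum_iv(t_i)^2\le Cw^4n^{d-4}(R(f_0)+1)\to0 .$$

By the Cauchy–Schwarz inequality, the normalized residual sums of $f$ and $f_0$ differ by $o(1)$, uniformly over the blocks. Lemma 3.1 now shows that, with probability tending to one,

$$R^*(\rho_n)\le R^w(\rho_n)\le R(f_0)+1/n .$$

For the lower bound, let $g_n$ attain $R^*(\rho_n)$. With probability tending to one, $R(g_n)\le R(f_0)$ and

$$\Big|\sum_{i\in I}(g_n-f_0)(t_i)\Big|\le3\sigma\sqrt{\tau|I|\log N}\quad\text{for all blocks }I.$$

It suffices to show that every deterministic sequence with these two properties has $\liminf R(g_n)\ge R(f_0)$.

As in (8), the mean of $g_n-f_0$ over the design points of any fixed cube tends to zero. Together with the bound on $R(g_n)$, this shows that $(g_n)$ is bounded in $H^2$. Any weakly convergent subsequence converges uniformly. Its limit has the same integral as $f_0$ over every cube, and so equals $f_0$. The weak lower semicontinuity of $R$ completes the proof. □
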